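# CRITICAL FIDELITY PARAMETER FOR TOTAL VARIATION DEBLURRING WITH SPARSE IMPULSIVE NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The TV-$L^1$ model removes impulsive noise from blurred images with fidelity parameters so large that, without blur, it would return the noisy data unchanged. We determine how large the parameter can be for a fixed separable blur, independent impulses of small density $d$, and periodic images of side at least $d^{-2}$. Suppose that both factors of the Fourier transform of the kernel have zeros, with the same highest order $m$. Then the expected residual falls from almost the full noise level to almost zero when the parameter crosses $d^{-m}\sqrt{\log(1/d)}$, up to constant factors. If the highest orders differ, $m$ is the larger one and the logarithm disappears; for orders 1 and 0 we assume that the image has small variation per pixel. When both orders are 1, as for uniform square blurs, the mean error diverges above the threshold. For images with vanishing variation per pixel, it tends to zero for parameters from 1 up to within a factor $O((\log\log(1/d))^{3/2})$ of the threshold. The proofs use Riesz products from the theory of irregularities of distribution.

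**1. Introduction.** Total variation (TV) regularization [14] with an $L^1$ fidelity is a standard model for images degraded by blur and impulsive noise. Its minimizers can fit clean pixels exactly while ignoring corrupted ones [10, 11], and its geometry without blur is well understood [3]. It can be solved quickly by splitting [19], and in particular by the augmented Lagrangian method of Wu, Zhang and Tai [18].

The experiments in [18] raise a question about the model itself. In Figure 5 of that paper the fidelity parameter is $\alpha=13,10,8,4$ for noise densities $d=0.3,0.4,0.5,0.6$. Without blur, any $\alpha>2+\sqrt2$ makes the noisy image the unique minimizer, so none of these values would remove a single impulse. It is the blur that makes them usable. How large can $\alpha$ be before the impulses are fitted, and which property of the blur decides this?

Several earlier works are close to this question. Hohage and Werner [7], and later König, Werner and Hohage [8], proved upper error bounds for $L^1$ fitting in terms of the measure of the corrupted set. They work with smoothing operators in the continuum and deterministic noise. Bernstein and Fernandez-Granda [1] proved exact deconvolution of separated spikes from separated outliers in one dimension, for Gaussian and Ricker kernels. Felzenszwalb [5] studied sparse recovery under box blur, and Langer [9] developed automatic parameter rules for TV models. To our knowledge, matching upper and lower bounds for the critical parameter of a two-dimensional blur, as a function of the noise density, have not been given.

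In this paper we find its order as $d\to0$ for every fixed, nonnegative, finitely supported separable kernel, on sufficiently large periodic grids. For a uniform square blur, two natural heuristics disagree. Isolating each impulse in an otherwise clean rectangle suggests $1/d$. Comparing the number of impulses with the number of frequencies damped below $1/\alpha$ suggests $\log(1/d)/d$. We show that the true order is their geometric mean,
$$\frac{\sqrt{\log(1/d)}}{d}.$$

The reason is that a separable blur acts like a mixed derivative near a crossing of its zero lines. Inverting it amounts to counting weighted impulses in rectangles, as in Roth's theory of irregularities of distribution [13]. We borrow two devices from that theory and its relatives. Our lower bound uses the complex Riesz product of Halász [6]; see also [17]. Our upper bound adapts Temlyakov's Riesz product argument [16] for the small ball inequality of Talagrand [15]. The additional work is to interpolate the signs of almost all impulses by a function bounded by 1, and to prove the matching estimate for random impulses.

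Section 2 fixes the notation, and Section 3 states the model and the results. The threshold is established in Section 4 and the error below it is estimated in Section 5. Section 6 treats some common kernels, and Section 7 lists what remains open.

**2. Notation.** An image is a real function on the periodic grid $\mathbb Z_N^2$, and $V$ is the space of images. As in [18], $\nabla$ is the forward difference gradient. All sums are normalized per pixel:
$$(u,v)=\frac1{N^2}\sum_xu(x)\overline{v(x)},\qquad \|u\|_p^p=\frac1{N^2}\sum_x|u(x)|^p,\qquad \mathrm{TV}(u)=\frac1{N^2}\sum_x|\nabla u(x)|.$$
Complex functions occur in the proofs.

Frequencies $\xi=(\xi_1,\xi_2)$ range over the grid $(2\pi\mathbb Z/N)^2$ modulo $2\pi$. The *density* of a set of frequencies is the fraction of this grid that it contains. The *spectrum* of a function is the support of its Fourier transform. We identify a function of $\xi$ with the corresponding Fourier multiplier.

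Expectation is written $\mathbb E$, and $\operatorname{sgn}0=1$. Positive constants $c,C$ may change from line to line. They depend only on the blur kernel and the law of the impulse values.

**3. The TV-$L^1$ model and its critical parameter.** Given an observation $f$, we consider
$$\min_{u\in V}\{E_\alpha(u)=\mathrm{TV}(u)+\alpha\|Ku-f\|_1\}.\tag{1}$$
This is problem (52) of [18], with the same $\alpha$. We write $u_\alpha$ for any measurable choice of minimizer and assume the following.

- Assumption 1. $K$ is periodic convolution with $a(x_1)b(x_2)$, where $a$ and $b$ are fixed nonnegative, finitely supported sequences, each with sum 1.
- Assumption 2. The true image $u_0$ is deterministic, with values in $[0,1]$.
- Assumption 3. Each pixel belongs to the corrupted set $S$ independently with probability $d$. Off $S$ we have $f=Ku_0$. On $S$ the values of $f$ are independent copies of a fixed nonconstant random variable $\zeta\in[0,1]$.
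- Assumption 4. $N\ge d^{-2}$.

Both salt-and-pepper and random-valued noise are included. Put $e=f-Ku_0$ and $\sigma=\mathbb E\|e\|_1$. Since $\min_t\mathbb E|\zeta-t|>0$, we have $cd\le\sigma\le d$. The triangle inequality gives
$$\mathrm{TV}(v)\le4\|v\|_1,\qquad \|v-Kv\|_1\le C_K\mathrm{TV}(v),\tag{2}$$
with $C_K>0$ depending only on the kernel.

The symbol of $K$ is $\hat K(\xi)=\hat a(\xi_1)\hat b(\xi_2)$, where $\hat a(t)=\sum_xa(x)\exp(-ixt)$. Let $m_a$ be the highest order of a real zero of $\hat a$, with $m_a=0$ if there is none. Define $m_b$ likewise and put $m=\max(m_a,m_b)$.

The case $m=0$ is elementary. There $1/\hat K$ is smooth, so $\mathrm{TV}(K^{-1}r)\le C\|r\|_1$ uniformly in $N$, and
$$\mathrm{TV}(K^{-1}f)\le \mathrm{TV}(u)+C\|Ku-f\|_1.$$
Hence $u_\alpha=K^{-1}f$ for all $\alpha>C$, however sparse the noise is. For $K=I$ one can take $C=2+\sqrt2$.

From now on $m\ge1$. Define
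$$\alpha_*=d^{-m}\Big(\log\frac1d\Big)^{\kappa},\qquad \kappa=\begin{cases}1/2,&m_a=m_b,\\0,&m_a\ne m_b.\end{cases}\tag{3}$$

**Theorem 3.1.** *Let Assumptions 1–4 hold, $m\ge1$ and $0<\varepsilon<1/2$. There are $M\ge1$ and $d_0>0$, depending only on $a$, $b$, $\varepsilon$ and the law of $\zeta$, such that the following statements hold whenever $d\le d_0$ and $\mathrm{TV}(u_0)\le d\alpha_*/M$.*

1. *If $0<\alpha\le\alpha_*/M$, then $\mathbb E\|Ku_\alpha-f\|_1\ge(1-\varepsilon)\sigma$.*
2. *If $\alpha\ge M\alpha_*$, then $\mathbb E\|Ku_\alpha-f\|_1\le\varepsilon\sigma$.*
3. *Every random image $u$ with $\mathbb E\|Ku-f\|_1\le(1-\varepsilon)\sigma$ satisfies $\mathbb E\|u-u_0\|_1\ge d\alpha_*/M$. This applies in particular to $u_\alpha$ in part 2.*

We always have $\mathrm{TV}(u_0)\le\sqrt2$, and $d\alpha_*\to\infty$ unless $\{m_a,m_b\}=\{1,0\}$. Apart from that case, the theorem therefore covers every true image once $d$ is small.

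When $m_a=m_b=1$, the mean error above the threshold is at least of order $\sqrt{\log(1/d)}$. The next result shows that this amplification is absent slightly below the threshold.

**Theorem 3.2.** *Let Assumptions 1–4 hold, $m_a=m_b=1$, and $\ell=\log\log(1/d)$. If $d$ is small enough and $1\le\alpha\le c\,\alpha_*\ell^{-3/2}$, then*
$$\mathbb E\|u_\alpha-u_0\|_1\le C\Big(\mathrm{TV}(u_0)+d+\frac{\alpha}{\alpha_*}\sqrt\ell\Big)\le C\Big(\mathrm{TV}(u_0)+\frac1\ell\Big).\tag{4}$$

For a piecewise constant image with edges of total length $O(N)$, we have $\mathrm{TV}(u_0)=O(1/N)$, so the right side tends to zero. Estimate (4) concerns the mean error and makes no claim about the sharpness of edges.

**4. Analysis of the threshold.** Both bounds come from duality. We ask how well a bounded function $\eta$ can correlate with the noise when $K^*\eta$ is small.

**4.1. Approximate dual certificates.** Call $\eta\in V$ a *certificate of strength* $\beta$ if $\|\eta\|_\infty\le1$ and $\|K^*\eta\|_\infty\le1/\beta$. Its *defect* is
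$$\delta=\|e\|_1-(\eta,e)+\frac2\beta\|e\|_1\ge0.$$

**Lemma 4.1.** *Given such a certificate, every $u\in V$ satisfies*
$$\|e\|_1-\|Ku-f\|_1\le\delta+\frac{C_K}\beta\mathrm{TV}(u-u_0).\tag{5}$$
*If $\alpha\le\beta/(2C_K)$, then*
$$\|e\|_1-\|Ku_\alpha-f\|_1\le2\delta+\frac{4C_K}\beta\mathrm{TV}(u_0),\qquad \mathrm{TV}(u_\alpha-u_0)\le4\mathrm{TV}(u_0)+2\alpha\delta.\tag{6}$$

*Proof.* Let $v=u-u_0$ and $X=\|e\|_1-\|Kv-e\|_1$. For (5) we may assume $X>0$. Then $\|Kv\|_1\le2\|e\|_1$, and (2) gives
$$\|Kv-e\|_1\ge(\eta,e)-(K^*\eta,v)\ge(\eta,e)-\frac{2\|e\|_1+C_K\mathrm{TV}(v)}\beta.$$
This is (5).

For $u=u_\alpha$, comparison with $u_0$ gives $\mathrm{TV}(v)\le2\mathrm{TV}(u_0)+\alpha X_+$. Inserting this in (5), we get $X_+\le\delta+2C_K\mathrm{TV}(u_0)/\beta+X_+/2$. Both parts of (6) follow. $\square$

**4.2. Frequency blocks near the zeros.** Fix a smooth even function $\theta$, nonincreasing on $[0,\infty)$, with $\theta=1$ on $[0,1]$, $\theta(3/2)=1/2$ and $\theta=0$ on $[2,\infty)$. Put
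$$\psi_j(t)=\theta(2^jt)-\theta(2^{j+1}t),\qquad\tilde\psi_j=\psi_{j-1}+\psi_j+\psi_{j+1}.$$
Then $\psi_j\ge0$ is supported in $2^{-j-1}\le|t|\le2^{-j+1}$, where $\tilde\psi_j=1$. Let $P_{jk}$ and $\tilde P_{jk}$ be the multipliers $\psi_j(\xi_1)\psi_k(\xi_2)$ and $\tilde\psi_j(\xi_1)\tilde\psi_k(\xi_2)$, and let
$$B_{jk}=\{\xi:\ 2^{-j-2}\le|\xi_1|\le2^{-j+2},\ \ 2^{-k-2}\le|\xi_2|\le2^{-k+2}\}.$$

The indices will lie in $[j_0,n]$. Here $j_0\ge4$ is fixed so that distinct zeros of $\hat a$ on the circle, and likewise those of $\hat b$, are more than $2^{-j_0+6}$ apart. The integer $n$ is large and satisfies $2^{n+6}\le N$.

Given a zero of $\hat a$ and a zero of $\hat b$, let $\omega$ be a grid frequency nearest to this pair. Each coordinate moves by at most $\pi/N\le2^{-n-4}$. Put $\chi(x)=\exp(i\omega\cdot x)$ and define $T$ by $K^*(\chi h)=\chi\,Th$. The symbol of $T$ is $\overline{\hat K(\omega+\xi)}$.

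**Lemma 4.2.** *Let $j_0\le j,k\le n$, and put $|x|_{jk}=\max(2^{-j}|x_1|,2^{-k}|x_2|)$, using periodic distances. The convolution weights of $P_{jk}$ and $\tilde P_{jk}$ are bounded by $C2^{-j-k}(1+|x|_{jk})^{-4}$. If both chosen zeros have order $m$ and $h$ has spectrum in $B_{jk}$, then*
$$c2^{-m(j+k)}\|h\|_\infty\le\|Th\|_\infty\le C2^{-m(j+k)}\|h\|_\infty.\tag{7}$$

*Proof.* Suppose a function on the circle is supported in $|t|\le2^{-j+3}$, with $r$-th derivative $O(2^{jr})$ for $0\le r\le4$. Integration by parts bounds its Fourier coefficients by $C2^{-j}(1+2^{-j}|x|)^{-4}$. Periodization preserves this bound because $2^j\le N$. Applying this to $\psi_j$ and $\tilde\psi_j$ proves the first claim.

For (7), apply the same observation to
$$\big(2^{mj}\,\overline{\hat a(\omega_1+t)}\big)^{\pm1}\sum_{|r-j|\le2}\psi_r(t).$$
The derivative bounds hold because, on the support, the distance from $\omega_1+t$ to the chosen zero lies between $2^{-j-4}$ and $2^{-j+4}$. These multipliers thus have uniformly summable weights. The same is true for $b$, and we take tensor products. $\square$

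We use the following standard property of lacunary products, as in [6, 16].

**Lemma 4.3.** *Let $j$ range over a set of integers at mutual distance at least 4, with $j,l-j\in[j_0,n]$. Let $t_j$ have spectrum in the support of $P_{j,l-j}$. For $w\in\mathbb C$,*
$$\prod_j(1+wt_j)=1+w\sum_jt_j+w^2\sum_{j<j'}t_jt_{j'}\prod_{j<r<j'}(1+wt_r).\tag{8}$$
*Every monomial with smallest index $j$ and largest index $j'$ has spectrum in $B_{j,l-j'}$.*

*Proof.* The identity groups monomials by their extreme indices. In the first frequency coordinate, $t_j$ contributes a number of modulus between $2^{-j-1}$ and $2^{-j+1}$. The other factors together contribute at most $2^{-j+1}/15<2^{-j-2}$. In the second coordinate $t_{j'}$ dominates in the same way. $\square$

**4.3. Construction of a certificate.** We interpolate the signs of the impulses with bumps of one area and many aspect ratios, and then average.

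**Proposition 4.4.** *If $n$ is large and $2^{n+6}\le N$, there is a certificate with*
$$\beta=c\,n^\kappa2^{mn},\qquad \mathbb E\delta\le Cd\Big(d2^n+\frac1n\Big).\tag{9}$$

*Proof.* Suppose first that $m_a=m_b=m$, and choose two zeros of order $m$. Let $j$ range over the multiples of 4 in $[j_0,n-j_0]$. Their number $J$ is at least $n/5$.

*Step 1: one aspect ratio.* Fix $j$ and write $|x|=|x|_{j,n-j}$. Let $\varphi_j$ be the convolution weights of $P_{j,n-j}$, divided by their value at 0. That value is at least $c2^{-n}$, since $\psi_j\ge1/2$ on $[\frac34 2^{-j},\frac32 2^{-j}]$. It is also the maximum modulus, since the symbol is nonnegative. Hence
$$|\varphi_j(x)|\le\Phi(|x|),\qquad \Phi(t)=\min(1,Ct^{-4}).$$
For $s\in S$ set $z_s=\operatorname{sgn}e(s)\,\overline{\chi(s)}$ and
$$q_s=\sum_{s'\in S\setminus\{s\}}\Phi(|s-s'|/2),\qquad h_j=\sum_{s\in S}(1-q_s)_+\,z_s\,\varphi_j(\cdot-s).$$

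We claim that $\|h_j\|_\infty\le1$. Given $x$, let $s$ be nearest to $x$ among the points with $q_s<1$; if there are none, $h_j=0$. Every other such point $s'$ has $|x-s'|\ge|s-s'|/2$. Thus $|h_j(x)|\le(1-q_s)+q_s=1$.

At each $s\in S$ we have $\operatorname{sgn}e(s)\operatorname{Re}(\chi h_j)(s)\ge1-2q_s$. Also $\mathbb E[q_s\mid s\in S]\le Cd2^n$ and $|e|\le1$. Therefore
$$\mathbb E\big[\|e\|_1-(\operatorname{Re}(\chi h_j),e)\big]\le Cd^22^n.\tag{10}$$

*Step 2: averaging.* By (7) we can write $Th_j=C_12^{-mn}(t_j+it_j')$, with $t_j,t_j'$ real and bounded by 1. Their spectra lie in the support of $P_{j,n-j}$, because that support is symmetric.

Following Halász, take $w=i\gamma$ in (8), with $\gamma=J^{-1/2}$. The imaginary part gives
$$\sum_jt_j-\gamma\sum_{j<j'}U_{jj'}=\frac1\gamma\operatorname{Im}\prod_j(1+i\gamma t_j),\qquad U_{jj'}=t_jt_{j'}\operatorname{Im}\prod_{j<r<j'}(1+i\gamma t_r).\tag{11}$$
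Every partial product has modulus at most $(1+1/J)^{J/2}<2$, and every factor has argument at most $\gamma$ in absolute value. So the left side of (11) is bounded by $2\sqrt J$, and $\|U_{jj'}\|_\infty\le2\gamma(j'-j)$. Define $U'_{jj'}$ from the $t_j'$ in the same way.

Both $U_{jj'}$ and $U'_{jj'}$ have spectrum in $B_{j,n-j'}$, where $T$ is invertible. Put
$$g=C_12^{-mn}\gamma\sum_{j<j'}T^{-1}(U_{jj'}+iU'_{jj'}).$$
By (7),
$$\|g\|_\infty\le C\gamma^2\sum_{j<j'}(j'-j)2^{-m(j'-j)}\le C_2.$$
Let $H=(\sum_jh_j-g)/(J+C_2)$ and $\eta=\operatorname{Re}(\chi H)$. Then $\|\eta\|_\infty\le1$, and (11) gives
$$\|K^*\eta\|_\infty\le\|TH\|_\infty\le4C_12^{-mn}J^{-1/2}.$$
Moreover $\eta$ is uniformly within $2C_2/J$ of the average of the functions $\operatorname{Re}(\chi h_j)$. With (10) and $1/\beta\le C/n$, this proves (9).

*Step 3: unequal orders.* Suppose $m=m_a>m_b$. Take $\omega_1$ nearest to a zero of order $m$ and $\omega_2=0$. Carry out Step 1 separately in each row, using the one-dimensional weights of $\psi_n$. The resulting $h$ is bounded by 1 and satisfies (10). The one-dimensional estimate in the proof of Lemma 4.2 gives $\|Th\|_\infty\le C2^{-mn}$, since convolution with $b$ is a contraction. Take $\eta=\operatorname{Re}(\chi h)$. The case $m_b>m_a$ is symmetric. $\square$

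**4.4. An estimate for all certificates.** Let $\bar e=f-\mathbb Ef$. Its entries are independent, centered and bounded by 1, with variances at most $d$. For any multiplier $\Psi$ we have
$$\mathbb E\|\Psi\bar e\|_2^2\le dN^{-2}\sum_\xi|\Psi(\xi)|^2.\tag{12}$$

**Proposition 4.5.** *Let $n$ be large and $d^{-1}\le2^n\le N/64$. There is a random variable $Y\ge0$ with $\mathbb EY\le C\sqrt{d2^{-n}}$ such that, simultaneously for all $\eta\in V$,*
$$|(\eta,\bar e)|\le YQ(\eta),\qquad Q(\eta)=\|\eta\|_\infty+n^\kappa2^{mn}\|K^*\eta\|_2.\tag{13}$$

*Proof.* We may assume $m=m_a\ge m_b$, and we write $Q=Q(\eta)$.

*Step 1: frequencies handled by orthogonality.* Define $j(\xi)\in[0,\infty]$ by letting $2^{-j(\xi)}$ be the minimum of 1 and the distance from $\xi_1$ to the zeros of $\hat a$. Define $k(\xi)$ likewise from $\hat b$, with $k(\xi)=0$ if $\hat b$ has no zeros. Then
$$|\hat K(\xi)|\ge c2^{-m_aj(\xi)-m_bk(\xi)}.$$
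For $0\le j,k\le n$, the set $\{j(\xi)\ge j,\ k(\xi)\ge k\}$ has density at most $C2^{-j-k}$. Put
$$\Omega=\{\xi:\ j(\xi),k(\xi)\le n-1,\quad m_aj(\xi)+m_bk(\xi)\le m(n+4)\}.$$
Group the frequencies by the integer parts of $j(\xi)$ and $k(\xi)$, and sum the geometric series in $j$. This gives
$$N^{-2}\sum_{\xi\in\Omega}|\hat K(\xi)|^{-2}\le C2^{(2m-1)n}\sum_{k=0}^n2^{-k(1-m_b/m)}\le Cn^{2\kappa}2^{(2m-1)n}.\tag{14}$$

If $m_b<m$, put $\Theta=0$. If $m_b=m$, put
$$\Theta(\xi)=\sum_\omega\sum_{(j,k)\in\mathcal I}\psi_j(\xi_1-\omega_1)\psi_k(\xi_2-\omega_2),\qquad\mathcal I=\{(j,k):\ j_0\le j,k\le n,\ j+k\ge n\},$$
with one $\omega$ for each pair of zeros. Different pairs contribute disjoint supports, so $0\le\Theta\le1$.

We claim that $\Omega'=\{\xi\notin\Omega:\Theta(\xi)\ne1\}$ has density $O(2^{-n})$. The frequencies with $\max(j(\xi),k(\xi))>n-1$ have such a density. If $m_b<m$, the other frequencies outside $\Omega$ have density at most $C\sum_k2^{-n-k(1-m_b/m)}\le C2^{-n}$. If $m_b=m$, they satisfy $j(\xi)+k(\xi)>n+4$. Those with $\min(j(\xi),k(\xi))<j_0+1$ again have density $O(2^{-n})$.

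At each remaining frequency, both coordinates of $\xi-\omega$ have modulus in $[2^{-n},2^{-j_0}]$ for some $\omega$. On this range $\sum_{j=j_0}^n\psi_j=1$. Every nonzero product $\psi_j\psi_k$ there has $j+k\ge j(\xi)+k(\xi)-4>n$. Hence $\Theta=1$, and the claim follows.

By Cauchy–Schwarz,
$$|(\eta,(1-\Theta)\bar e)|\le\|\eta\|_\infty\|1_{\Omega'}\bar e\|_2+\|K^*\eta\|_2\|\hat K^{-1}1_\Omega\bar e\|_2.$$
By (12) and (14), this bound has the form (13). The proof is complete if $m_b<m$.

*Step 2: a small ball inequality.* Let $m_b=m$. Fix one of the finitely many $\omega$ and put $h=\bar\chi\eta$. The blocks $B_{jk}$ have bounded overlap, and $|\hat K(\omega+\xi)|\ge c2^{-m(j+k)}$ on $B_{jk}$. Thus for every $l$,
$$\sum_{j+k=l,\ j_0\le j,k\le n}\|1_{B_{jk}}h\|_2^2\le C2^{2ml}\|K^*\eta\|_2^2.\tag{15}$$
Since the blocks are symmetric, (15) also holds for $\operatorname{Re}h$ and $\operatorname{Im}h$. We claim that for $l\ge n$,
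$$\sum_{(j,k)\in\mathcal I,\ j+k=l}\|P_{jk}h\|_1\le C(l-n+4)Q.\tag{16}$$

Let $h_0$ be $\operatorname{Re}h$ or $\operatorname{Im}h$, and put $t_j=c_0P_{j,l-j}\operatorname{sgn}(P_{j,l-j}h_0)$. By Lemma 4.2 we can fix $c_0>0$ so that $|t_j|\le1$. Then $(h_0,t_j)=c_0\|P_{j,l-j}h_0\|_1$.

Split the indices $j$ into residue classes modulo $q=l-n+4$. On one class, the product (8) with $w=1$ is nonnegative. It has mean 1 by Lemma 4.3, so its $L^1$ norm is 1. The term of (8) with $j'=j+rq$ is bounded by $2^r$ and has spectrum in $B_{j,l-j-rq}$. Pairing (8) with $h_0$, and using Cauchy–Schwarz over $j$ together with (15), we obtain
$$\sum_{j\text{ in the class}}(h_0,t_j)\le2\|\eta\|_\infty+C\sqrt n\,\|K^*\eta\|_2\sum_{r\ge1}2^r2^{m(l-rq)}\le CQ.$$
The last step uses $l-q=n-4$ and $q\ge4$. Adding the $q$ classes proves (16).

*Step 3: pairing with the noise.* Put $p=8m$ and $e_{jk}=\tilde P_{jk}(\bar\chi\bar e)$. Rosenthal's inequality [12] states that independent centered variables $X_r$ satisfy
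$$\mathbb E\Big|\sum X_r\Big|^p\le C_p\Big[\Big(\sum\mathbb E|X_r|^2\Big)^{p/2}+\sum\mathbb E|X_r|^p\Big].$$
For $j+k=l\ge n$ we have $d2^l\ge1$, so Lemma 4.2 gives
$$\mathbb E\|e_{jk}\|_p^p\le C\big[(d2^{-l})^{p/2}+d2^{-l(p-1)}\big]\le C(d2^{-l})^{p/2}.$$
In the rest of this step, unlabelled sums run over $(j,k)\in\mathcal I$ with $j+k=l$. The variable $Y_l=(n^{-1}\sum\|e_{jk}\|_p^p)^{1/p}$ does not depend on $\eta$, and $\mathbb EY_l\le C\sqrt{d2^{-l}}$.

We use $\|\cdot\|_{p/(p-1)}\le\|\cdot\|_1^{1-2/p}\|\cdot\|_2^{2/p}$, then Hölder's inequality over the indices, and finally (15) and (16):
$$\begin{aligned}\sum|(P_{jk}h,e_{jk})|&\le\Big(\sum\|P_{jk}h\|_1\Big)^{1-2/p}\Big(\sum\|P_{jk}h\|_2^2\Big)^{1/p}n^{1/p}Y_l\\&\le C\big((l-n+4)Q\big)^{1-2/p}\big(2^{2m(l-n)}Q^2\big)^{1/p}Y_l\\&\le C(l-n+4)2^{(l-n)/4}QY_l.\end{aligned}$$
The contribution of $\omega$ to $(\eta,\Theta\bar e)$ is $\sum_{\mathcal I}(P_{jk}h,e_{jk})$. Since
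$$\sum_{l\ge n}(l-n+4)2^{(l-n)/4}\,\mathbb EY_l\le C\sqrt{d2^{-n}},$$
it also has the form (13). $\square$

**4.5. Proof of Theorem 3.1.** In each use below, $n$ is chosen with $\lambda\le d2^n<2\lambda$, where $\lambda$ does not depend on $d$. For small $d$ we then have $2^{n+6}\le N$, and $n^\kappa2^{mn}$ is comparable to $\lambda^m\alpha_*$.

First take $\lambda$ small in terms of $\varepsilon$. For small $d$, Proposition 4.4 gives a certificate with $\mathbb E\delta\le\varepsilon\sigma/4$ and $\beta\ge c_\varepsilon\alpha_*$. If $M$ is large and $\alpha\le\alpha_*/M$, then (6) applies and yields
$$\sigma-\mathbb E\|Ku_\alpha-f\|_1\le\frac{\varepsilon\sigma}2+\frac{4C_Kd}{c_\varepsilon M}\le\varepsilon\sigma.$$
This proves part 1. For $u$ as in part 3, (5) and (2) give
$$\frac{3\varepsilon\sigma}4\le\frac{4C_K}\beta\,\mathbb E\|u-u_0\|_1.$$
This proves part 3 after enlarging $M$.

For part 2, let $\bar u=(1-d)u_0+d\,\mathbb E\zeta$. Then $K\bar u=\mathbb Ef$ and $\mathrm{TV}(\bar u)\le\mathrm{TV}(u_0)$. Compare $u_\alpha$ with $\bar u+v$, and use (2) and the minimax theorem:
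$$\begin{aligned}\|Ku_\alpha-f\|_1&\le\frac{\mathrm{TV}(u_0)}\alpha+\min_{v\in V}\Big\{\|Kv-\bar e\|_1+\frac4\alpha\|v\|_2\Big\}\\&=\frac{\mathrm{TV}(u_0)}\alpha+\max\Big\{(\eta,\bar e):\ \|\eta\|_\infty\le1,\ \|K^*\eta\|_2\le\frac4\alpha\Big\}.\end{aligned}$$
Now apply Proposition 4.5 with a new value $\lambda\ge1$. For $\alpha\ge M\alpha_*$ it gives
$$\mathbb E\|Ku_\alpha-f\|_1\le\frac d{M^2}+\frac{Cd}{\sqrt\lambda}\Big(1+\frac{\lambda^m}M\Big).$$
Choosing first $\lambda$ and then $M$ large makes this at most $\varepsilon\sigma$. $\square$

**5. The restoration error below the threshold.** To obtain a small error from (6), we need $\alpha\,\mathbb E\delta\to0$. The defect in (9) is too large for this near $\alpha_*$. We therefore build a second certificate, which shrinks the bumps of nearby impulses instead of damping them.

Its mixed difference is kept bounded by a stopping rule. Viewing sums over rectangles of equal area as one-dimensional Haar sums along a row, and stopping such sums, are known ideas; see [2, Section 4]. Here the stopped rows are compensated by other rows, so each bump retains the value 1 at its impulse.

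**5.1. An iterative construction.** Regard the image as the square $\{0,\dots,N-1\}^2\subset\mathbb Z^2$. In this section $\omega$ is an exact pair of zeros of $\hat a$ and $\hat b$. We put $\chi(x)=\exp(i\omega\cdot x)$ on $\mathbb Z^2$ and $z_s=\operatorname{sgn}e(s)\overline{\chi(s)}$. Let $D_1,D_2$ be the backward differences.

Set
$$J=\Big\lfloor\frac{\log(1/d)}{4\ell}\Big\rfloor,\qquad R=\lceil J^{1/4}\rceil,\qquad p_\tau=J^{2(J-\tau)}\quad(0\le\tau\le J).$$
Then $p_0\le d^{-1/2}$. Let $A$ be the largest multiple of $p_0$ not exceeding $1/(d\sqrt J)$. For small $d$,
$$\tfrac12J^{-1/2}\le dA\le J^{-1/2}.\tag{17}$$

At stage $\tau$ we tile $\mathbb Z^2$ by *cells* of width $p_\tau$ and height $A/p_\tau$. Their horizontal sides $[rp_\tau,(r+1)p_\tau)$ are called *$\tau$-intervals*. Let $\operatorname{dist}_\tau(x,x')$ be the maximum-norm distance between the indices of the cells containing $x$ and $x'$.

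For $s\in S$, let $\rho=\rho_\tau(s)$ be the largest integer in $[1,R]$ such that no other point of $S$ is within distance $2\rho$ of $s$. Put $\rho=0$ if there is no such integer. The boxes
$$I_\tau(s)=\{x:\operatorname{dist}_\tau(x,s)\le\rho\},\qquad\rho\ge1,$$
are pairwise disjoint for fixed $\tau$, and each contains only one point of $S$. The level $L$ in the following algorithm will be fixed in Lemma 5.1.

---
**Algorithm 5.1** Construction of a certificate with small defect

1. *Initialization*: $G_0=0$.
2. *For $\tau=1,\dots,J$*:

   (a) Call $s\in S$ *admissible* if $\rho_\tau(s)\ge1$, the box $I_\tau(s)$ lies in the image square, and its columns lie in a single $(\tau-1)$-interval.

   (b) Call a row of $I_\tau(s)$ *quiet* if $|G_{\tau-1}|\le L$ on it. *Accept* an admissible $s$ if at least half of the rows of its box below the cell of $s$ are quiet, and likewise above.

   (c) For accepted $s$, put $\varphi_{s,\tau}(x)=\varphi^1(x_1)\varphi^2(x_2)$, with finitely supported factors defined as follows. The difference $D_1\varphi^1$ equals $1/(\rho p_\tau)$ on the columns of the box to the left of the cell of $s$, equals $-1/(\rho p_\tau)$ on those to its right, and vanishes elsewhere. The difference $D_2\varphi^2$ spreads a total of $+1$ equally over the quiet rows below that cell and a total of $-1$ equally over the quiet rows above it.

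   (d) Set $G_\tau=G_{\tau-1}+\sum_{s\text{ accepted}}z_sD_1D_2\varphi_{s,\tau}$.
3. *Output*: $H=J^{-1}\sum_\tau\sum_{s\text{ accepted}}z_s\varphi_{s,\tau}$ and $\eta=\operatorname{Re}(\chi H)$.
---

Each $\varphi_{s,\tau}$ takes values in $[0,1]$ and equals 1 at $s$. Both it and its mixed difference are supported in $I_\tau(s)$, and
$$|D_1D_2\varphi_{s,\tau}|\le\frac2{\rho^2A}.\tag{18}$$
Along each row, $G_\tau$ is constant on $\tau$-intervals. On each $(\tau-1)$-interval of a row, the increment $G_\tau-G_{\tau-1}$ takes any value and its negative equally often. Increments occur only where $|G_{\tau-1}|\le L$, so
$$\|G_J\|_\infty\le L+2/A.\tag{19}$$

**5.2. Analysis of the construction.**

**Lemma 5.1.** *There is a choice $L=C\log J/A$ such that, at each stage, the expected number of points of $S$ that are not accepted is at most $CdN^2J^{-1/2}$.*

*Proof.* Given $s\in S$, the probability that $\rho_\tau(s)=0$ is at most $25dA$. The other conditions in (a) can fail only at a deterministic set of positions, which forms a fraction $O(R/J^2+RA/N)$ of the square. Both quantities are $O(J^{-1/2})$. It remains to count the rejections in (b).

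*Step 1: the square function.* Fix $x$ and put $W(x)=\sum_\tau|G_\tau(x)-G_{\tau-1}(x)|^2$. Define
$$Z_\tau=\sum_{k\ge0,\ 2^k\le R}16^{-k}\,\mathbf 1\{\text{at least two }s\in S\text{ have }\operatorname{dist}_\tau(x,s)\le10\cdot2^k\}.$$
Suppose $x\in I_\tau(s)$ with $1\le\rho<R$. By maximality of $\rho$, two points of $S$ lie within distance $3\rho+2\le5\rho$ of $x$. Taking $2^k\le\rho<2^{k+1}$ shows that $\rho^{-4}\le Z_\tau$. Since $JR^{-4}\le1$, (18) gives
$$W(x)\le4A^{-2}\Big(1+\sum_\tau Z_\tau\Big),$$
whatever the value of $L$. We have $0\le Z_\tau\le2$ and
$$\mathbb EZ_\tau\le\sum_k16^{-k}(CdA4^k)^2\le\frac{C\log J}J.$$

The variable $Z_\tau$ depends only on the points of $S$ in a rectangle of width at most $21Rp_\tau$ and height at most $21RA/p_\tau$. The rectangles for $\tau<\tau'$ share at most $CR^2AJ^{-2(\tau'-\tau)}$ pixels. By (17), the probability that $S$ meets any of these intersections is at most $C/J$.

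Ignoring the pixels in the intersections gives independent variables $Z_\tau'\le Z_\tau$, which equal $Z_\tau$ outside that event. Since $\exp t\le1+4t$ on $[0,2]$, we have $\mathbb E\exp(\sum Z_\tau')\le J^C$. Markov's inequality now gives a constant $C_3$, independent of $L$, such that
$$\mathbb P(W(x)>W_0)\le C/J,\qquad W_0=C_3A^{-2}\log J.\tag{20}$$

*Step 2: large values along a row.* Fix the noise and a row. Let $N'\le2N$ be the least multiple of $p_0$ that is at least $N$. For real $\lambda$,
$$\frac1{N'}\sum_{x_1=0}^{N'-1}\exp\Big(\lambda\operatorname{Re}G_\tau-\frac{\lambda^2}2\sum_{r\le\tau}|G_r-G_{r-1}|^2\Big)\le1.$$
To see this, average first over each $(\tau-1)$-interval. The earlier increments are constant there, the last one is symmetric, and $\cosh t\le\exp(t^2/2)$. Induction on $\tau$ finishes the argument. This is the usual exponential estimate for conditionally symmetric martingales [4], and it holds equally for $\operatorname{Im}G_\tau$.

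If $|G_\tau|>L$, one of $\pm\operatorname{Re}G_\tau$, $\pm\operatorname{Im}G_\tau$ exceeds $L/\sqrt2$. Optimizing $\lambda$, we find that at most $8N^2\exp(-L^2/(4W_0))$ pixels have both $|G_\tau|>L$ and $W\le W_0$. Choose $L=2\sqrt{W_0\log J}$. With (20), the expected number of pixels with $|G_\tau|>L$ is at most $CN^2/J$.

*Step 3: counting rejections.* If an admissible $s$ is rejected, its box has at least $\rho A/(2p_\tau)$ rows that are not quiet. Each has length $(2\rho+1)p_\tau$, and $G_{\tau-1}$ is constant along it. The box thus contains at least $A$ pixels with $|G_{\tau-1}|>L$. The boxes are disjoint, so the expected number of rejections is at most $CN^2/(JA)\le CdN^2J^{-1/2}$. $\square$

*Proof of Theorem 3.2.* Disjointness of the boxes at each stage gives $\|\eta\|_\infty\le1$. At $s\in S$, the value $\operatorname{sgn}e(s)\,\eta(s)$ is the fraction of stages at which $s$ is accepted.

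The trigonometric polynomial $\overline{\hat K(\omega+\xi)}$ is divisible by $(1-\exp(-i\xi_1))(1-\exp(-i\xi_2))$. Hence, on $\mathbb Z^2$,
$$\|K^*(\chi H)\|_\infty\le C\|D_1D_2H\|_\infty=\frac CJ\|G_J\|_\infty.$$
Since $H$ is supported in the image square, passing to periodic convolution costs at most a factor 4. By (17), (19) and Lemma 5.1, $\eta$ is a certificate with
$$\beta=\frac{c\sqrt J}{d\log J}\ge c\,\alpha_*\ell^{-3/2},\qquad\mathbb E\delta\le\frac{Cd}{\sqrt J}\le\frac{C\sqrt\ell}{\alpha_*}.$$

Let $v=u_\alpha-u_0$. Comparison with $u_0$ gives $\|Kv\|_1\le2\|e\|_1+\mathrm{TV}(u_0)/\alpha$. For $1\le\alpha\le\beta/(2C_K)$, (2) and (6) then give
$$\|v\|_1\le2\|e\|_1+(1+4C_K)\mathrm{TV}(u_0)+2C_K\alpha\delta.$$
Taking expectations proves (4). $\square$

**6. Applications.** Under Assumptions 1–4, the critical order can be read off from the two one-dimensional factors of the kernel.

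| Blur kernel | $(m_a,m_b)$ | $\alpha_*$ |
|---|---|---|
| Uniform $w\times w$, $w\ge2$ | $(1,1)$ | $d^{-1}\sqrt{\log(1/d)}$ |
| Gaussian $7\times7$, standard deviation 5 | $(1,1)$ | $d^{-1}\sqrt{\log(1/d)}$ |
| Binomial $(m+1)\times(m+1)$ | $(m,m)$ | $d^{-m}\sqrt{\log(1/d)}$ |
| Uniform horizontal motion, with $\mathrm{TV}(u_0)$ small | $(1,0)$ | $d^{-1}$ |

Only the Gaussian entry needs a calculation. There $\hat a(t)$ is a positive multiple of $1+2\sum_{r=1}^3\exp(-r^2/50)\cos rt$, a cubic polynomial in $\cos t$. Its signs at $t=0,\pi/2,2\pi/3,\pi$ are $+,-,+,-$. It therefore has three zeros in $(0,\pi)$, and all its real zeros are simple.

Part 3 of Theorem 3.1 has two further consequences for the first three rows. First, it applies to parameters chosen from the data. Any rule whose expected residual is a fixed percentage below the noise level has a mean error that tends to infinity as $d\to0$. Second, an image with values in $[0,1]$ has error at most 1. If (1) is supplemented by the constraint $0\le u\le1$, the expected residual is therefore at least $(1-o(1))\sigma$, uniformly in $\alpha$.

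**7. Conclusion.** For a fixed separable blur and sparse independent impulses on large periodic grids, the zeros of the blur's Fourier transform determine the parameter at which TV-$L^1$ deblurring fits the noise. Their highest order gives the power of $1/d$, and a crossing of two zero lines of that order adds the factor $\sqrt{\log(1/d)}$.

The threshold for the residual is sharp up to constants. For the mean error with simple zeros in both factors, a gap of $(\log\log(1/d))^{3/2}$ remains, and we do not know whether it can be closed. The results are asymptotic and do not predict numerical parameter values at the densities 30%–60% used in [18]. Non-separable kernels with curved zero sets, such as out-of-focus blur, remain open.
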